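\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Acceleration of the Fisher--Rao Natural Gradient Method\\ for Ground States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated natural gradient methods are used to compute quantum ground states, but their known rates assume geodesic convexity, which the energy lacks. We prove that the Fisher--Rao accelerated flow with Hessian-driven damping converges to the ground state energy at the rate $\mathcal{O}(t^{-2})$ from every finite-energy state with nonzero ground state overlap. The Hamiltonian may be unbounded and need not have a spectral gap. The undamped flow is an integrable system, and we show that both kinds of damping turn its Uhlenbeck integral into an increasing lower bound for the overlap. An explicit discretization of the flow with viscous friction keeps this monotonicity exactly. With no information on the gap, it reaches error $\mathcal{O}(k^{-2}\log^2(e/\kappa))$ from squared overlap $\kappa$, which is optimal among Krylov methods. With a gap, it converges at the accelerated linear rate and tolerates adversarial errors in the projection onto a parametric model. For several states, the discrete results hold on the largest ball around the solution that contains no other critical point.
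\end{abstract}

\noindent\textbf{\textit{Keywords---}} Natural gradient, Accelerated flow, Hessian-driven damping, Variational Monte Carlo, Neumann system

\section{Introduction}
We study the ground state problem
\begin{equation}\label{problem}
\min_{\theta\in\mathbb{R}^p}E(\psi_\theta),\qquad E(\psi)=\ip{\psi}{H\psi},
\end{equation}
where $H$ is self-adjoint and bounded below, and $\psi_\theta$ is a normalized real wavefunction, often a neural network. This is the problem solved by variational Monte Carlo (VMC). Up to a factor $4$, the Fisher--Rao metric of the density $\rho=\psi^2$ is the metric of the unit sphere in $L^2$.

Li, Zhu, Xie and Wen \cite{LZXW} accelerate the natural gradient method in two stages. They follow an accelerated Riemannian gradient (ARG) flow in the space of states, and project each step onto the parameters. They prove an $\mathcal{O}(t^{-2})$ rate for the flow under geodesic convexity, and they report clear numerical gains on \eqref{problem}.

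Their theorem does not cover \eqref{problem}. On a great circle through the ground state, the excess energy at angle $s$ is proportional to $\sin^2s$, which is concave on $(\pi/4,\pi/2)$. Every excited state is a critical point. Momentum could therefore drive the overlap with the ground state to zero and leave the trajectory at a saddle. Such trapping does occur for other convex functionals of $\rho$ (Example \ref{ex:nonlinear}). We prove that it never occurs for \eqref{problem}, and that the acceleration is global.

\subsection{Literature Review}
The continuous limit of Nesterov's method was analyzed in \cite{SBC}, and its version with Hessian-driven damping in \cite{ACFR}. Accelerated rates on manifolds \cite{KY} and for the Fisher--Rao metric \cite{WL,LZXW} rely on geodesic convexity. Other ways of adding momentum to the natural gradient are proposed in \cite{GAL,NS}. Damped second-order dynamics have long been used for electronic structure, with the speed-up explained by linearization \cite{TMC}. Friction that depends on the velocity is studied in \cite{ABC}.

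The closest rigorous results for the eigenvalue problem are local. Alimisis, Vary and Vandereycken \cite{AVV} build on the weak convexity found in \cite{AV} to accelerate gradient descent on the Grassmann manifold. For a relative gap $\delta$, they need an initial distance $\mathcal{O}(\delta^{3/4})$ from the solution and almost exact knowledge of $\delta$. The accelerated preconditioned method of \cite{SCB} also needs a good initial guess.

Global accelerated rates are classical for the Lanczos method \cite{KW} and for the power method with momentum \cite{XHDMR}, and the effect of noise on power methods is studied in \cite{HP,AEM}. Lanczos, however, returns a linear combination of all its basis vectors, which a nonlinear model need not be able to represent. The momentum in \cite{XHDMR} is tuned to the location of an unknown eigenvalue.

Our tools come from integrable systems. Motion on a sphere in a quadratic potential is the Neumann system, whose quadratic integrals are due to Uhlenbeck; see \cite{Moser}. Its integrable discretization used here is due to Ragnisco \cite{Ragnisco,Suris}. Neumann systems on Stiefel and Grassmann manifolds are treated in \cite{FJ}. We claim no novelty for the undamped conservation laws. Our results concern their behavior under damping and the rates that follow.

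\subsection{Our Contributions}
Let $\kappa$ be the squared initial overlap with the ground state, and put $\ell=1+\log(1/\kappa)$.
\begin{itemize}
\item We prove that the Fisher--Rao ARG flow for \eqref{problem} exists globally and that its overlap never falls below the initial value. This holds for every friction schedule and every strength of Hessian-driven damping (Proposition \ref{prop:flow}). With friction $\alpha/t$ we obtain an explicit global $\mathcal{O}(t^{-2})$ bound that needs no convexity, no gap and no bound on $\|H\|$ (Theorem \ref{thm:flow}).
\item We give a two-stage algorithm with error $\mathcal{O}(\ell^2/k^2)$, optimal in both $k$ and $\kappa$. With a relative gap $\delta$, it reaches distance $\epsilon$ in $\mathcal{O}(\delta^{-1/2}(\ell+\log(1/\epsilon)))$ steps, even if every projection has an error of order $\delta\min\{\epsilon,\sqrt{\kappa/\ell}\}$ (Theorem \ref{thm:rates}).
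\item For several states, we enlarge the radius $\mathcal{O}(\delta^{3/4})$ of \cite{AVV} to the sharp radius $1$. On this ball the method converges for every step size in the linear stability range. In particular, it attains the Chebyshev convergence factor (Theorem \ref{thm:polyak}).
\end{itemize}

\subsection{Notation}
All spaces are real. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $V\wedge X=VX^\top-XV^\top$. A dot denotes a time derivative. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

\subsection{Organization}
Section \ref{sec:cont} presents the flow and Section \ref{sec:disc} the algorithm, each with its monotonicity law. Section \ref{sec:theory} proves these laws and the convergence theorems. Section \ref{sec:sharp} gives examples on sharpness.

\section{A Continuous-time Model for Ground States}\label{sec:cont}
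Let $H$ act on a Hilbert space $\cH$, and assume that the bottom of its spectrum is an eigenvalue. The flow below is unchanged when a constant is added to $H$, so we take this eigenvalue to be $0$. Let $\cV=D(H^{1/2})$ with the graph norm, and read $E(\psi)$ as $\|H^{1/2}\psi\|^2$.

Fix $t_0>0$ and a unit vector $\psi_{t_0}\in\cV$ that is not orthogonal to $\ker H$. Write its projection onto $\ker H$ as $\sqrt\kappa\,\psi_*$ with $\|\psi_*\|=1$.

Put $G=(H-E(\psi))\psi$. This is half the gradient of $E$ on the sphere, and $\|G\|^2$ is the variance of the local energy in VMC. For a friction $\alpha_t\ge0$ and a constant $\beta\ge0$, the ARG flow is
\[
\nabla_{\dot\psi}\dot\psi+\alpha_t\dot\psi+\beta\nabla_{\dot\psi}G+(1+\alpha_t\beta)G=0 .
\]
In terms of the momentum $v=\dot\psi+\beta G$, which we start at zero, it reads
\begin{equation}\label{flow}
\dot\psi=v-\beta G,\qquad \dot v=-\alpha_tv-G-\ip{v}{\dot\psi}\psi,\qquad v_{t_0}=0 .
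\end{equation}
Where $\psi\neq0$, this is the Fisher--Rao ARG flow of \cite{LZXW} with their $\beta_t=2\beta$ and $\gamma_t=2(1+\alpha_t\beta)$, under the substitution $\rho=\psi^2$, $v=\frac12(\Psi-\mathbb{E}_\rho\Psi)\psi$. The form \eqref{flow} also makes sense when $\psi$ has nodes.

\begin{proposition}\label{prop:flow}
Let $\alpha_t\geq0$ be continuous. Then \eqref{flow} has a unique global mild solution $(\psi,v)$, continuous in $\cV\times\cH$ if $\beta=0$ and in $\cV\times\cV$ if $\beta>0$. It satisfies $\|\psi\|=1$ and $\ip{\psi}{v}=0$, and the total energy $\cE=E+\|v\|^2$ obeys
\begin{equation}\label{energy}
\dot\cE=-2\alpha_t\|v\|^2-2\beta\|G\|^2 .
\end{equation}
Put $a=\ip{\psi_*}{\psi}$ and $u=\ip{\psi_*}{v}$. Then $av-u\psi=H\Xi$ for some $\Xi\in\cV$. With $K=\ip{\Xi}{H\Xi}\ge0$, the function $F=a^2-K$ satisfies
\begin{equation}\label{uhlenbeck}
F_{t_0}=\kappa,\qquad \dot F=2\alpha_tK+2\beta EF+2\beta u^2 .
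\end{equation}
In particular, $F$ is nondecreasing and $a_t\ge\sqrt\kappa$ for all $t\ge t_0$.
\end{proposition}
The proof is in Section \ref{sec:proofflow}. When $\alpha_t=\beta=0$, the function $F$ is the Uhlenbeck integral of the lowest eigenvalue.

\section{A Discretization Scheme with Inexact Projection}\label{sec:disc}
\subsection{The Algorithm}
We treat $r\geq1$ states at once; the case $r=1$ is \eqref{problem}. Let $H$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, not all equal, and let $r<n$. No constant below depends on $n$ or $r$. For a step size $\tau>0$, set
\[
B=\tau H,\qquad b_i=\tau\lambda_i,\qquad \nu=b_n-b_1,\qquad \delta=b_{r+1}-b_r .
\]
Matrix entries refer to an orthonormal eigenbasis of $H$, and $X_*$ consists of its first $r$ vectors. For $X\in\mathbb{R}^{n\times r}$ with $X^\top X=I$, put $P=XX^\top$ and
\[
f(X)=\Tr X^\top BX-\Tr X_*^\top BX_*,\qquad G(X)=(I-P)BX,\qquad \dist(X)=\|(I-X_*X_*^\top)X\| .
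\]
Thus $\dist(X)^2$ is the sum of the squared sines of the principal angles between $X$ and $X_*$. We assume throughout that
\begin{equation}\label{basin}
\kappa:=1-\dist(X_0)^2>0,
\end{equation}
and keep the notation $\ell=1+\log(1/\kappa)$. For $r=1$, $\kappa$ is again the squared overlap.

A matrix $V$ is tangent at $X$ if $X^\top V=0$. A step along $V$ leads to $R_X(V)=(X+V)(I+V^\top V)^{-1/2}$. We write $G_k=G(X_k)$ and $m_k=1-\alpha_k$.

\begin{algorithm}[htbp]
\caption{Accelerated Fisher--Rao Natural Gradient Method for Ground States}\label{alg}
\textbf{Input:} Initial state $X_0$, step size $\tau$, and a rule for the friction $\alpha_k\in[0,1]$.
\begin{algorithmic}[1]
\STATE Set $U_0=0$.
\FOR{$k=0,1,\dots$}
\STATE Form the momentum $M_k=U_k-\frac12G_k$ and the target step $\widehat V_k=m_kM_k-\frac12G_k$.
\STATE Project onto the model, obtaining a tangent step $V_k=\widehat V_k+\varepsilon_k$.
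\STATE Set $X_{k+1}=R_{X_k}(V_k)$ and $U_{k+1}=X_{k+1}-X_kN_k$, where $N_k=(I+V_k^\top V_k)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is a central difference scheme for \eqref{flow} with $\beta=0$ and time step $\sqrt\tau$. It applies $H$ once per step. For $r=1$, $\alpha_k=0$ and $\varepsilon_k=0$, it is Ragnisco's map.

The error $\varepsilon_k$ accounts for the whole second stage. If a parameter update produces the state $Y$, and $X_k^\top Y$ is invertible, then the step actually taken is $V_k=Y(X_k^\top Y)^{-1}-X_k$. So $\varepsilon_k$ includes sampling error, limited expressivity, inexact linear solves and the nonlinearity of the model.

In VMC, the ingredients of $\widehat V_k$ can be evaluated at samples without normalizing constants. With $X_k=\psi_k$ and expectations under $\psi_k^2$,
\[
\frac{U_k}{\psi_k}=1-\frac{\psi_{k-1}/\psi_k}{\mathbb{E}[\psi_{k-1}/\psi_k]},\qquad
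\frac{G_k}{\psi_k}=\tau\Big(\frac{H\psi_k}{\psi_k}-\mathbb{E}\frac{H\psi_k}{\psi_k}\Big).
\]
The least squares projection of \cite{LZXW} then fits the change in $\log\rho_\theta$ to $2\widehat V_k/\psi_k$.

\subsection{Monotone Quantities}
Let $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_n)$, and let the weights $\omega_{ij}=\omega_{ji}\ge0$ satisfy $\phi_i-\phi_j=\omega_{ij}(b_i-b_j)$. Such weights exist whenever $\Phi$ is a nondecreasing function of $B$. For $M$ tangent at $X$, define
\[
K_\Phi(M)=\frac12\sum_{i,j}\omega_{ij}(M\wedge X)_{ij}^2,\qquad
I_\Phi(X,M)=\Tr\Phi P-\frac14K_\Phi(G(X))+K_\Phi(M).
\]

\begin{proposition}\label{prop:disc}
For every step size, friction and error, Algorithm \ref{alg} satisfies
\[
I_\Phi(X_{k+1},M_{k+1})=I_\Phi(X_k,\,m_kM_k+\varepsilon_k).
\]
In particular, if $\varepsilon_k=0$, then $I_\Phi$ decreases by exactly $(1-m_k^2)K_\Phi(M_k)$.
\end{proposition}

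The proof is in Section \ref{sec:proofdisc}. We use two members of this family. The choice $\Phi=B$, $\omega_{ij}=1$ gives, up to a constant, the total energy
\[
\cE(X,M)=f(X)-\tfrac14\|G(X)\|^2+\|M\|^2 .
\]
If $\delta>0$, the choice $\Phi=I-X_*X_*^\top$ gives
\[
D(X,M)=\dist(X)^2-\tfrac14K(G(X))+K(M),\qquad
K(M)=\sum_{i\le r<j}\frac{(M\wedge X)_{ij}^2}{b_j-b_i}\le\frac{\|M\|^2}{\delta}.
\]
We write $\cE_k$ and $D_k$ for the values at $(X_k,M_k)$. Since $M_0=-\frac12G_0$, we have $\cE_0=f(X_0)$ and $D_0=1-\kappa$.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Proof of Proposition \ref{prop:flow}}\label{sec:proofflow}
\begin{proof}
\emph{Existence.} In \eqref{flow}, replace $\ip{v}{\dot\psi}$ by $\sigma=\|v\|^2-\beta\ip{H^{1/2}v}{H^{1/2}\psi}$. The two agree when $\ip{\psi}{v}=0$. If $\beta=0$, we obtain a wave equation whose nonlinearity is locally Lipschitz on $\cV\times\cH$. If $\beta>0$, the variable $\zeta=v-\psi/\beta$ gives
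\[
\dot\psi=-\beta H\psi+\beta E\psi+v,\qquad \dot\zeta=-(\alpha_t+1/\beta)v-\sigma\psi .
\]
This system has generator $\operatorname{diag}(-\beta H,0)$ and a locally Lipschitz nonlinearity on $\cV\times\cV$. In both cases there is a unique maximal mild solution.

For $\beta>0$, parabolic regularity gives $H\psi,\dot\psi\in L^2_{\rm loc}(\cH)$. This, or the energy identity for the linear wave equation when $\beta=0$, justifies the differentiations below for almost every $t$.

The defects $n_1=\|\psi\|^2-1$ and $n_2=\ip{\psi}{v}$ solve
\[
\dot n_1=2\beta En_1+2n_2,\qquad \dot n_2=(E-\sigma)n_1+(\beta E-\alpha_t)n_2,
\]
so they remain zero. Hence $\dot E=2\ip{G}{v}-2\beta\|G\|^2$ and $\frac{d}{dt}\|v\|^2=-2\alpha_t\|v\|^2-2\ip{G}{v}$ when $\beta>0$, and \eqref{energy} follows. When $\beta=0$, \eqref{energy} is the wave energy identity.

By \eqref{energy}, the quantities $\|\psi\|_\cV$, $\|v\|$ and $\beta\int\|G\|^2$ are bounded. For $\beta>0$ it follows that $\sigma=\|v\|^2-\beta\ip{v}{G}$ is integrable on bounded intervals, so Gronwall's inequality bounds $\|\zeta\|_\cV$ there. The solution is therefore global.

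\emph{Monotonicity.} Since $H\psi_*=0$,
\begin{equation}\label{au}
\dot a=u+\beta Ea,\qquad \dot u=-\alpha_tu+(E-\sigma)a .
\end{equation}
Combining this with \eqref{flow}, the terms containing $E-\sigma$ cancel, and in the dual of $\cV$ we get
\[
\frac{d}{dt}(av-u\psi)=(\beta E-\alpha_t)(av-u\psi)-(a-\beta u)H\psi .
\]
Thus $av-u\psi=H\Xi$, where $\Xi$ solves $\dot\Xi=(\beta E-\alpha_t)\Xi-(a-\beta u)\psi$ in $\cV$ with $\Xi_{t_0}=0$. Pairing with $\psi$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\ip{H\Xi}{\psi}=-u,\qquad u^2\le KE .
\end{equation}
Therefore $\dot K=2(\beta E-\alpha_t)K+2(a-\beta u)u$. Subtracting this from $\frac{d}{dt}a^2=2au+2\beta Ea^2$ proves \eqref{uhlenbeck}.

As $\dot F\ge2\beta EF$, the function $F$ stays positive and is nondecreasing. So $a^2\ge F\ge\kappa$, and $a$ stays positive by continuity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:disc}}\label{sec:proofdisc}
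\begin{proof}
We have $X_{k+1}N_k=X_k+V_k$ and $X_{k+1}^\top X_k=N_k^{-1}$. Hence $U_{k+1}$ is tangent at $X_{k+1}$, and $U_{k+1}^\top U_{k+1}=V_k^\top V_k$. Writing $X_{k+1}N_kX_k^\top$ in two ways gives
\begin{equation}\label{edge}
P_k+V_kX_k^\top=P_{k+1}-X_{k+1}U_{k+1}^\top .
\end{equation}
The antisymmetric part of \eqref{edge} is $V_k\wedge X_k=U_{k+1}\wedge X_{k+1}$. So $K_\Phi(V_k)=K_\Phi(U_{k+1})$, each taken at its own base point.

Next, $G\wedge X=BP-PB$ has entries $(b_i-b_j)P_{ij}$. For tangent $V$, the bilinear form of $K_\Phi$ therefore satisfies
\[
K_\Phi(V,G)=\frac12\sum_{i,j}(\phi_i-\phi_j)(V\wedge X)_{ij}P_{ij}=\Tr\big(\Phi(V\wedge X)P\big)=\Tr\Phi VX^\top .
\]
It follows that
\[
I_\Phi\big(X,V\pm\tfrac12G\big)=\Tr\Phi P\pm\Tr\Phi VX^\top+K_\Phi(V).
\]
Multiply \eqref{edge} by $\Phi$ and take the trace. This shows that $I_\Phi(X_k,V_k+\frac12G_k)=I_\Phi(X_{k+1},U_{k+1}-\frac12G_{k+1})$, which is the claim.
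\end{proof}

\subsection{Analysis of the Flow}
\begin{theorem}\label{thm:flow}
Let $\alpha_t=\alpha/t$ with $\alpha\ge2$, and let $0\le\beta\le2(\alpha-2)t_0$. For all $t\ge t_0$, the solution of \eqref{flow} satisfies
\[
t^2E(\psi_t)+2\beta\int_{t_0}^ts^2\|G_s\|^2\,ds\;\le\;4\kappa^{-2/\alpha}\big(t_0^2E(\psi_{t_0})+\alpha\ell+\ell^2\big).
\]
\end{theorem}
For $\alpha=\max\{3,\ell\}$ we have $\kappa^{-2/\alpha}\le e^2$, so $E(\psi_t)\le C(t_0^2E(\psi_{t_0})+\ell^2)/t^2$. An overlap that is exponentially small in the number of particles then costs only a linear factor in time.

\begin{proof}
Put $\ell_0=\frac12\log(1/\kappa)$, $w=u/a$ and $q=K/a^2\in[0,1)$. Divide \eqref{uhlenbeck} by $F$, integrate, and use $F\le a^2\le1$. Together with \eqref{cs}, this gives
\begin{equation}\label{budget}
\int_{t_0}^\infty\Big(\frac{\alpha}{t}\,q+\beta E\Big)dt\le\ell_0,\qquad w^2\le qE .
\end{equation}
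By \eqref{au}, $\frac{d}{dt}\log a=w+\beta E$ and
\[
\dot w=E-\|v\|^2+\beta\ip{v}{G}-\frac{\alpha}{t}w-w^2-\beta Ew .
\]
We adapt the Lyapunov functions of \cite{SBC,ACFR}, with $-\log a$ in place of half the squared distance:
\[
Q=t^2\cE-2tw+2-2(\alpha-1)\log a+\beta\int_{t_0}^ts^2\|G_s\|^2ds .
\]
Using \eqref{energy},
\begin{align*}
\dot Q&=-2(\alpha-2)t\|v\|^2-\beta t^2\|G\|^2-2\beta t\ip{v}{G}+2tw^2+2\beta E\,(tw-\alpha+1)\\
&\le2tw^2+2\beta E\,(tw-1).
\end{align*}
The inequality holds because the first three terms sum to at most $(\beta-2(\alpha-2)t)\|v\|^2\le0$.

Let $z=t\sqrt\cE$. By \eqref{budget}, $t|w|\le\sqrt q\,z\le z$. Hence
\[
Q-\beta\int_{t_0}^ts^2\|G_s\|^2ds\ge(z-1)^2+1\ge z^2/2 .
\]
So the left side of the claimed bound is at most $2Q$. We also get $\dot Q\le4qQ/t+2\beta E\sqrt Q$, that is,
\[
\frac{d}{dt}\sqrt Q\le\frac{2q}{t}\sqrt Q+\beta E .
\]
Gronwall's inequality and \eqref{budget} give $\sqrt{Q_t}\le e^{2\ell_0/\alpha}(\sqrt{Q_{t_0}}+\ell_0)$. Thus $2Q_t\le4\kappa^{-2/\alpha}(Q_{t_0}+\ell_0^2)$. Finally, $Q_{t_0}=t_0^2E(\psi_{t_0})+2+2(\alpha-1)\ell_0\le t_0^2E(\psi_{t_0})+\alpha\ell$.
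\end{proof}

\subsection{Analysis of the Discrete Scheme}
The argument rests on an alternative. When the momentum is large, friction dissipates energy. When it is small, the overlap behaves like a combination of real exponentials. This cannot last long, because $D$ keeps the overlap away from zero. We need three lemmas.

\begin{lemma}\label{lem:basic}
We have $\delta\dist(X)^2\le f(X)\le\nu\dist(X)^2$. If $\sigma_i$ are the singular values of $G=G(X)$, then for $s>0$,
\begin{equation}\label{descent}
f(R_X(-sG))-f(X)\le-s(2-s\nu)\sum_i\frac{\sigma_i^2}{1+s^2\sigma_i^2}.
\end{equation}
Consequently $\|G\|^2\le2\nu f$. If $\nu\le1$, then $\frac12f+\|M\|^2\le\cE(X,M)\le f+\|M\|^2$.
\end{lemma}
\begin{proof}
We have $f=\sum_{j>r}b_jP_{jj}-\sum_{i\le r}b_i(1-P_{ii})$. In each of the two sums, the weights are nonnegative and add up to $\dist(X)^2$. This proves the first claim.

Rotate the columns $x_i$ of $X$ so that the columns $g_i$ of $G$ are orthogonal, with $\|g_i\|=\sigma_i$. The columns of $R_X(-sG)$ are then $(x_i-sg_i)/(1+s^2\sigma_i^2)^{1/2}$. Since $\ip{g_i}{Bx_i}=\sigma_i^2$ and $\ip{g_i}{Bg_i}-\sigma_i^2\ip{x_i}{Bx_i}\le\nu\sigma_i^2$, we obtain \eqref{descent}. For the remaining claims, take $s=1/\nu$ and use $\sigma_i\le\nu$ and $f\ge0$.
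\end{proof}

Define the overlap $a_k=|\det X_*^\top X_k|\le1$, and set $a_{-1}=a_0$ and $N_{-1}=I$.

\begin{lemma}\label{lem:overlap}
There are universal constants $\nu_0\in(0,\frac1{100}]$ and $C_1\ge1$ with the following property. Let $\nu\le\nu_0$ and $\delta>0$. Suppose that $\cE_k\le2\nu_0$, $\|\varepsilon_k\|\le\nu_0$ and $D(X_k,0)\le1-\kappa'$ for some $\kappa'>0$. Then $a_k^2\ge\kappa'/C_1$. Moreover, with $z_k=(a_k^{-2}-1)^{1/2}$,
\begin{align}
|a_{k-1}-a_k|&\le C_1\big(z_k\sqrt{\cE_k}+\cE_k\big),\label{first}\\
a_{k+1}-(1+m_k)a_k+m_ka_{k-1}&\ge a_k\Big(\tfrac14\cE_k-C_1\|M_k\|^2-z_k\|\varepsilon_k\|-C_1\|\varepsilon_k\|^2\Big).\label{second}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $k$ where possible.

\emph{At most one angle is large.} Let $s_1\ge\dots\ge s_r$ be the squared sines of the principal angles between $X$ and $X_*$. Then
\[
K(G)=\sum_{i\le r<j}(b_j-b_i)P_{ij}^2\le\nu\sum_is_i(1-s_i).
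\]
So $\sum_i\big(s_i-\frac14s_i(1-s_i)\big)\le1-\kappa'$, and therefore
\[
\kappa'+\tfrac34\sum_{j\ge2}s_j\le(1-s_1)\big(1+\tfrac14s_1\big)\le\tfrac54(1-s_1).
\]
This gives $1-s_1\ge\frac45\kappa'$. Since $s_2\le s_1$, it also gives $s_j\le\frac58$ for $j\geq2$. Put $t_i=s_i/(1-s_i)$. Then
\[
S:=\sum_{j\ge2}t_j\le\tfrac83\cdot\tfrac53(1-s_1)\le\frac{5}{1+t_1}.
\]
Hence $a_k^{-2}=\prod_i(1+t_i)\le5e^5/(4\kappa')$, which is the first claim. Also,
\begin{equation}\label{sym}
\prod_i(1+t_i)-1-\sum_it_i\le(1+t_1)(e^S-1)\le5e^5 .
\end{equation}

\emph{Expansion of the overlap.} Let $Z=X_*(X^\top X_*)^{-1}-X$. It is tangent at $X$, and $Z^\top Z$ has eigenvalues $t_i$, so $\|Z\|\le z_k$. Since the span of $X_*$ is invariant under $B$, we have $\Tr(X+Z)^\top BX=\Tr X_*^\top BX_*$. This yields
\begin{equation}\label{weak}
\ip{Z}{G}=-f,
\end{equation}
a form of the weak convexity in \cite{AV}.

For tangent $V$ we have $X_*^\top(X+V)=X_*^\top X\,(I+Z^\top V)$. Applying this to $X_{k+1}N_k=X_k+V_k$ and $X_{k-1}N_{k-1}=X_k-U_k$ gives
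\begin{equation}\label{dets}
a_{k+1}\det N_k=a_k|\det(I+Z^\top V_k)|,\qquad a_{k-1}\det N_{k-1}=a_k|\det(I-Z^\top U_k)| .
\end{equation}
By the Cauchy--Binet formula, $\det(I+Z^\top V)=\sum_{j\ge0}\ip{\Lambda^jZ}{\Lambda^jV}$, where $\Lambda^j$ denotes the matrix of $j\times j$ minors. The left side of \eqref{sym} equals $\sum_{j\ge2}\|\Lambda^jZ\|^2$, and $\|\Lambda^jV\|^2\le\|V\|^{2j}/j!$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{expand}
|\det(I+Z^\top V)-1-\ip{Z}{V}|\le C\|V\|^2\qquad\text{for }\|V\|\le1 .
\end{equation}
The constant is universal even when $\|Z\|$ is large.

\emph{Conclusion.} Put $W=\|U_k\|^2+\|V_k\|^2$. By Lemma \ref{lem:basic} and the hypotheses,
\[
W\le1,\qquad f\le1,\qquad \|U_k\|^2\le C\cE_k,\qquad W\le C(\|M\|^2+\nu f+\|\varepsilon\|^2).
\]
Also $1\le\det N_{k-1}\le e^{\|U_k\|^2}$ and $1\le\det N_k\le e^{\|V_k\|^2}$. Now \eqref{first} follows from \eqref{dets} and \eqref{expand}.

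Since $V_k-mU_k=-\frac{1+m}{2}G+\varepsilon$, equations \eqref{weak}--\eqref{expand} give
\[
e^{W}\,\frac{a_{k+1}+ma_{k-1}}{a_k}\ge1+m+\tfrac12f-z_k\|\varepsilon\|-CW .
\]
The right side is at most $3$, so multiplying it by $e^{-W}$ lowers it by at most $3W$. Choose $\nu_0$ so small that the resulting term $C\nu f$ is at most $f/4$. Then $f\ge\cE_k-\|M\|^2$ gives \eqref{second}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<\xi\le1$ and $A,\ell'\ge1$. Let $\mathcal I$ consist of $T$ consecutive integers, and let $\cB\subseteq\mathcal I$. Suppose that for each $k\in\mathcal I$ we have $a_{k-1},a_k,a_{k+1}\in[e^{-\ell'},1]$, $m_k\in[0,1]$, $1-m_k\le4\xi$ and
\[
a_{k+1}-(1+m_k)a_k+m_ka_{k-1}\ge\xi^2\big(\tfrac1{16}-A\mathbf 1_{\cB}(k)\big)a_k .
\]
Then $T\le C\ell'(\xi^{-1}+A|\cB|)$.
\end{lemma}
\begin{proof}
With $y_k=a_k/a_{k-1}-1$, the hypothesis reads
\[
y_{k+1}\ge\frac{m_ky_k}{1+y_k}+\xi^2\big(\tfrac1{16}-A\mathbf 1_\cB(k)\big).
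\]
Put $y_*=\xi/200$, and let $\chi_k$ be $y_k/y_*$ truncated to $[-1,1]$. The function $y\mapsto m_ky/(1+y)$ is nondecreasing. For $|y|\le y_*$, it is at least $y-4\xi y_*-2y_*^2\ge y-\xi^2/32$. So if $y_k\ge-y_*$, then
\[
y_{k+1}/y_*\ge\chi_k+6\xi-200A\xi\mathbf 1_\cB(k).
\]
If $y_k<-y_*$, then $\chi_{k+1}\ge-1=\chi_k$. Let
\[
\mathcal I_1=\{k\in\mathcal I:|y_{k+1}|\ge y_*\},\qquad \mathcal I_2=\{k\in\mathcal I:|y_k|<y_*,\ |y_{k+1}|<y_*\}.
\]
In all cases, $\chi_{k+1}-\chi_k\ge6\xi\mathbf 1_{\mathcal I_2}(k)-200A\xi\mathbf 1_\cB(k)$.

Now put $h_k=(2\ell'+\log a_k)\chi_k$. The first factor lies in $[1,2\ell']$, and
\[
h_{k+1}-h_k=\chi_{k+1}\log(1+y_{k+1})+(2\ell'+\log a_k)(\chi_{k+1}-\chi_k).
\]
The first term is nonnegative, and it is at least $y_*/2$ on $\mathcal I_1$. Summing over $\mathcal I$ gives
\[
4\ell'\ge\frac{\xi}{400}|\mathcal I_1|+6\xi|\mathcal I_2|-400A\ell'\xi|\cB| .
\]
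Since $T\le2|\mathcal I_1|+|\mathcal I_2|+1$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:rates}
There are universal constants $c,C,C_2>0$ such that the following holds under \eqref{basin}, whenever $\tau(\lambda_n-\lambda_1)\le\nu_0$.
\begin{enumerate}
\item[(i)] Let $\alpha_k=\|M_k\|$ and $\varepsilon_k=0$. Then, with no assumption on the gap,
\[
f(X_k)\le\frac{C\ell^2}{(k+1)^2}\qquad\text{for all }k\ge0 .
\]
\item[(ii)] Let $0<\bar\alpha\le\sqrt\delta$ and $\alpha_k=\max\{\bar\alpha,\|M_k\|\}$. Suppose that $\|\varepsilon_k\|\le\eta\le c\,\bar\alpha^2\sqrt{\kappa/\ell}$ for all $k$. Then, with $k_1=\lceil C_2\ell/\bar\alpha\rceil$,
\[
\delta\dist(X_k)^2\le f(X_k)\le\bar\alpha^2e^{-c\bar\alpha(k-k_1)}+\frac{C\eta^2}{\bar\alpha^2}\qquad\text{for all }k\ge k_1 .
\]
\end{enumerate}
\end{theorem}
With $\tau=\nu_0/(\lambda_n-\lambda_1)$, part (i) bounds the energy error for $H$ by $C(\lambda_n-\lambda_1)\ell^2/(k+1)^2$. With $\bar\alpha$ comparable to $\sqrt\delta$, part (ii) gives the step count stated in the introduction and a final distance $\mathcal{O}(\eta/\delta)$.

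\begin{proof}
We may assume $\delta>0$ in (i). Indeed, $(1-s)B+s\nu(I-X_*X_*^\top)$ has the same $X_*$ and $\nu$, and a positive gap for $0<s<1$. Each iterate depends continuously on $s$, so we can let $s\to0$.

We treat both parts together, setting $\bar\alpha=\eta=0$ and $k_1=\infty$ in (i). The constant $C_2$ is fixed in Step 2, independently of $c$. Then $c$ is taken small enough in terms of $C_2$.

\emph{Step 1: a priori bounds.} In (ii), any nonnegative quadratic form $\mathcal Q$ satisfies $\mathcal Q(m_kM+\varepsilon)\le m_k\mathcal Q(M)+\mathcal Q(\varepsilon)/\alpha_k$ by convexity. As long as $\alpha_k\le1$, Proposition \ref{prop:disc} therefore gives
\begin{equation}\label{drift}
\cE_{k+1}\le\cE_k-\alpha_k\|M_k\|^2+\eta^2/\bar\alpha,\qquad D_{k+1}\le D_k+\eta^2/\bar\alpha^3 .
\end{equation}
Put $\widetilde\cE_k=\cE_k+(k_1-k)\eta^2/\bar\alpha$. The assumption on $\eta$ gives $k_1\eta^2/\bar\alpha\le2C_2c^2\bar\alpha^2\kappa$. Also $\cE_0\le\nu$ and $\bar\alpha^2\le\nu$. So for small $c$,
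\begin{equation}\label{apriori}
\widetilde\cE_{k+1}\le\widetilde\cE_k-\|M_k\|^3\quad(k<k_1),\qquad
\widetilde\cE_k\le2\nu,\quad D_k\le1-\kappa/2\quad(k\le k_1).
\end{equation}
In (i), Proposition \ref{prop:disc} gives \eqref{apriori} with $\widetilde\cE_k=\cE_k$. In both cases $\|M_k\|^2\le\cE_k$, so $\alpha_k\le1$ holds by induction.

Since $D(X_k,0)\le D_k$, Lemma \ref{lem:overlap} applies with $\kappa'=\kappa/2$ for $k\le k_1$. Hence $a_k\ge e^{-C\ell}$ and $z_k\le C/\sqrt\kappa$ for these $k$.

\emph{Step 2: the global phase.} Fix $\xi\in(0,1]$ with $\xi\ge\bar\alpha/4$. The indices $k<k_1$ with $\xi^2/2<\widetilde\cE_k\le\xi^2$ are consecutive. Let $\mathcal I$ be any finite interval of them. For $k\in\mathcal I$ we have $\|M_k\|\le\xi$ and $\alpha_k\le4\xi$. For small $c$ we also have
\[
\tfrac14(\widetilde\cE_k-\cE_k)+z_k\eta+C_1\eta^2\le\bar\alpha^2/512\le\xi^2/32 .
\]
Let $\cB=\{k\in\mathcal I:C_1\|M_k\|^2>\xi^2/32\}$. By \eqref{second}, the hypothesis of Lemma \ref{lem:scalar} holds with $A=C_1$ and $\ell'=C\ell$.

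By \eqref{apriori}, $\sum_{k\in\mathcal I}\|M_k\|^3\le\xi^2$, so $|\cB|\le C/\xi$. Lemma \ref{lem:scalar} now gives $|\mathcal I|\le C\ell/\xi$.

Let $\zeta>0$ with $\zeta\ge\bar\alpha/4$, and sum this bound over $\xi^2=2^i\zeta^2$, $i\ge1$. Levels with $\xi>1$ contain no index, since $\widetilde\cE_k\le2\nu_0$. We obtain a universal constant $C_3\geq1$ with
\[
\#\{k<k_1:\widetilde\cE_k>\zeta^2\}\le C_3\ell/\zeta .
\]
In (i), this gives $\cE_k\le C_3^2\ell^2/(k+1)^2$, and $f(X_k)\le2\cE_k$ completes the proof. In (ii), take $\zeta=\bar\alpha/4$ and $C_2=5C_3$. Then $\cE_{k_1}\le\bar\alpha^2/16$.

\emph{Step 3: the local phase in (ii).} Suppose that $\cE_k\le\bar\alpha^2/4$. Then $\alpha_k=\bar\alpha$, and
\[
D(X_k,0)\le\dist(X_k)^2\le2\cE_k/\bar\alpha^2\le\tfrac12 .
\]
So Lemma \ref{lem:overlap} applies. Since $a_k^2\ge1-\dist(X_k)^2$, we have $a_k\ge\frac12$, $1-a_k\le2\cE_k/\bar\alpha^2$ and $z_k\le2\sqrt{\cE_k}/\bar\alpha$. Define
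\[
J_k=\bar\alpha(1-a_k)+(1-\bar\alpha)(a_{k-1}-a_k).
\]
By \eqref{first}, $|J_k|\le C_4\cE_k/\bar\alpha$. The left side of \eqref{second} equals $J_k-J_{k+1}$. Young's inequality applied to $z_k\eta$ then gives
\[
J_{k+1}\le J_k-\tfrac1{16}\cE_k+C_1\|M_k\|^2+C\eta^2/\bar\alpha^2 .
\]
Let $\mu=\min\{1/C_1,1/(2C_4)\}$ and $Y_k=\cE_k+\mu\bar\alpha J_k$. Using \eqref{drift}, we conclude that whenever $\cE_k\le\bar\alpha^2/4$,
\[
\tfrac12\cE_k\le Y_k\le\tfrac32\cE_k,\qquad Y_{k+1}\le\big(1-\tfrac{\mu\bar\alpha}{24}\big)Y_k+C\eta^2/\bar\alpha .
\]
So if $\cE_j\le\bar\alpha^2/4$ for $k_1\le j\le k$, then
\[
\cE_k\le\tfrac3{16}\bar\alpha^2e^{-\mu\bar\alpha(k-k_1)/24}+C\eta^2/\bar\alpha^2 .
\]
For small $c$, this and \eqref{drift} give $\cE_{k+1}\le\bar\alpha^2/4$. By induction the bound holds for all $k\ge k_1$, and Lemma \ref{lem:basic} gives (ii).
\end{proof}

The small constant $\nu_0$ is needed only for the non-asymptotic bounds.

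\begin{theorem}\label{thm:polyak}
Assume \eqref{basin}, $\delta>0$ and $\nu<4$. Let $\varepsilon_k=0$ and $m_k=m\in[0,1)$. Then $\dist(X_k)\to0$. In particular, put
\[
\varrho=\frac{\sqrt{\lambda_n-\lambda_1}-\sqrt{\lambda_{r+1}-\lambda_r}}{\sqrt{\lambda_n-\lambda_1}+\sqrt{\lambda_{r+1}-\lambda_r}} .
\]
With Polyak's parameters $m=\varrho^2$ and $\nu=2(1+\varrho)^2/(1+\varrho^2)$, we have $\limsup_k\dist(X_k)^{1/k}\le\varrho$.
\end{theorem}
\begin{proof}
The sequence $\cE_k$ is bounded below and decreases by $(1-m^2)\|M_k\|^2$ at each step. So it converges, and $M_k\to0$.

Let $X_k\to X$ along a subsequence. Along it, $X_{k+1}\to X'=R_X(-\frac12G(X))$. From $\|U_{k+1}\|=\|V_k\|$ we get $\|G(X')\|=\|G(X)\|$. Since $\cE_k$ converges, it follows that $f(X')=f(X)$. Now \eqref{descent} with $s=\frac12$ forces $G(X)=0$.

Thus $XX^\top$ commutes with $B$, and hence with its spectral projection $X_*X_*^\top$. So $\dist(X)^2$ is an integer. It also equals $\lim D_k\le1-\kappa$, so it is zero. This proves convergence.

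The scheme is a smooth map on pairs of consecutive subspaces. Represent a subspace near $X_*$ as the graph of a matrix $(x_{ji})_{i\le r<j}$. Each entry then obeys the linearized recursion
\[
x^{k+1}=x^k+m(x^k-x^{k-1})-\tfrac{1+m}{2}(b_j-b_i)x^k .
\]
For the stated parameters, $\nu<4$ and $\frac{1+m}{2}(b_j-b_i)\in[(1-\varrho)^2,(1+\varrho)^2]$. All characteristic roots therefore have modulus $\varrho$, as in \cite{Polyak}. The spectral radius at a fixed point, when less than one, bounds the asymptotic rate of any orbit converging to it.
\end{proof}

\section{Examples on Sharpness}\label{sec:sharp}
\begin{example}[The radius in \eqref{basin}]
Replace one column of $X_*$ by an eigenvector for a larger eigenvalue $\lambda_j$ with $j>r$. The result is a fixed point of the exact algorithm. It has $\dist=1$ and is not a minimizer.
\end{example}

\begin{example}[The rate $\ell^2/k^2$]
This is the classical Chebyshev construction. Let $r=1$, $\kappa\le\frac14$ and $k\ge\ell$. Let $T_k$ be the Chebyshev polynomial, and choose $\zeta\in(0,1)$ so that $A:=T_k\big(\frac{1+\zeta}{1-\zeta}\big)$ satisfies $A^2=(1-\kappa)/\kappa$. Since $A\le\big(\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\big)^k$, we have $\zeta\ge c\ell^2/k^2$.

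Let $y_0,\dots,y_k$ be the Chebyshev extremal points of $[\zeta,1]$, with Lagrange basis $l_j$. Then $\sum_j|l_j(0)|=A$. Let $H$ have eigenvalues $0,y_0,\dots,y_k$, and let $X_0$ have squared components $\kappa$ and $(1-\kappa)|l_j(0)|/A$. For a polynomial $\pi$ of degree at most $k$, the Cauchy--Schwarz inequality gives
\[
\kappa\,\pi(0)^2\le\kappa A\sum_j|l_j(0)|\pi(y_j)^2=\sum_j\frac{(1-\kappa)|l_j(0)|}{A}\,\pi(y_j)^2 .
\]
So at least half the squared norm of $\pi(H)X_0$ lies on eigenvalues at least $\zeta$. Its Rayleigh quotient is at least $\zeta/2$. No Krylov method, including Lanczos, improves on Theorem \ref{thm:rates}(i) by more than a constant in the worst case.
\end{example}

\begin{example}[Convexity in $\rho$ is not enough]\label{ex:nonlinear}
On two points, write $\rho=(\sin^2x,\cos^2x)$ and minimize the convex functional $(\rho_1-\frac14)^2$. After scaling time, the flow with $\beta=0$ is
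\[
\ddot x+\frac\alpha t\dot x+W'(x)=0,\qquad W(x)=\big(\sin^2x-\tfrac14\big)^2 .
\]
Start at rest from a point of $(\pi/6,\pi/2)$. Consider the starts that reach $x<0$, and the starts whose energy $\frac12\dot x^2+W$ falls below $W(0)=\frac1{16}$ before $x$ reaches $0$. These two sets are open and disjoint. The second contains the starts near $\pi/6$. The first is nonempty for large $t_0$, by comparison with the frictionless motion.

By connectedness, some start lies in neither set. Its trajectory cannot touch $x=0$, since it would do so with zero velocity, contradicting uniqueness. Its energy therefore stays at least $\frac1{16}$, and it never settles at the minimizer.
\end{example}

\section{Conclusion}
For ground states, Fisher--Rao acceleration needs neither geodesic convexity nor a good initial guess. Damping makes an integral of the Neumann system monotone, which protects the overlap and gives global accelerated rates in continuous and discrete time.

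The discrete results concern the scheme without Hessian-driven damping. Their bound on the projection error is an assumption on the model and the sampler, which we have not verified for any particular network. We do not know whether the factor $\kappa^{-2/\alpha}$ in Theorem \ref{thm:flow} is needed for fixed $\alpha$, or whether the Wasserstein ARG flow for \eqref{problem} has a comparable monotone quantity.

\end{document}
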